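# REPEAT: One-Bit Gaussian Projection Has Lower Worst-Case Sample Complexity than SGD and Adam under a Hessian Trace Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of gradient compression usually aims to match uncompressed training. We prove that compression can need polynomially less data. The task is to find an $\epsilon$-stationary point of a smooth non-convex population objective whose Hessian trace is bounded at every point. The stochastic gradient oracle is only assumed to be unbiased with bounded variance.

A multi-epoch method that communicates signs of common Gaussian projections solves this task with $O(\epsilon^{-3})$ samples in every dimension $d$. In contrast, for any fixed query budget and large enough $d$, every randomized algorithm whose iterates have norm $o(\sqrt d)$ needs $\tilde\Omega(\epsilon^{-4})$ samples in the worst case, however it reuses them. This covers SGD, Adam with a positive stabilizer, and contractive compressors with error feedback, when their hyperparameters do not depend on $d$. The order $\sqrt d$ is sharp.

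The rate $\epsilon^{-4}$ is also unavoidable, up to logarithms, for all single-pass algorithms. Without the trace bound, it is unavoidable for all algorithms with a fixed query budget in high dimension. Whether $\epsilon^{-3}$ is optimal remains open.

## 1 Introduction

Distributed training spends much of its time exchanging gradients, and many compressors have been designed to reduce this cost. SEPARATE, by Zhao et al. [1], builds on CORE [2] and projects the gradient onto $m$ Gaussian vectors shared by all nodes. The reconstruction has relative variance of order $d/m$. However, the loss responds to this noise only through the Hessian trace, which is observed to be small in neural networks.

Guarantees for such methods bound the damage done by compression. Experiments sometimes suggest a benefit. Zhao et al. report that compressed Adam scores higher on average than uncompressed Adam after three epochs of fine-tuning, and they suggest that the noise helps generalization. PowerSGD [3] also reports test accuracy above that of SGD.

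There is an apparent obstacle to proving a benefit. Under bounded variance, SGD finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ stochastic gradients [10], and no algorithm uses fewer in the worst case [11]. But this counts gradient evaluations, and multi-epoch training evaluates each sample many times. We therefore ask:

**When the Hessian is top-heavy, can compressed training succeed with an amount of data that is insufficient for the standard uncompressed optimizers?**

**Contribution.** We show that it can. Let $L$ be the smoothness constant, $T\ge L$ the trace bound, $\Delta$ the initial gap and $\sigma^2$ the variance. Table 1 lists our results. The upper bound is attained by REPEAT (REusing samples through ProjEction And voTing), a one-bit form of common random projection that supports all-reduce.

Table 1: Samples needed for $\epsilon$-stationarity. Lower bounds are worst-case, for a fixed query budget, large $d$ and small $\epsilon$. SGD matches each of them up to logarithms.

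| Algorithms | Trace bound | Samples | Theorem |
|---|---|---|---|
| REPEAT | yes | $O(\sigma^2\sqrt{T\Delta}\,\epsilon^{-3})$ | 5.1 |
| All with iterate norm $o(\sqrt d)$, reuse allowed | yes | $\tilde\Omega(\sigma^2L\Delta\,\epsilon^{-4})$ | 5.2 |
| All single-pass | yes | $\tilde\Omega(\sigma^2L\Delta\,\epsilon^{-4})$ | 5.5 |
| All, reuse allowed | no | $\Omega(\sigma^2L\Delta\,\epsilon^{-4})$ | 5.6 |

The main result is the separation between the first two rows. A method that moves a distance $o(\sqrt d)$ cannot hide which samples it has used, and an unbiased oracle can make those samples useless for the next step. Gaussian projection hides this information, and a small trace makes the hiding affordable. The large variance of the compressor is thus the source of its statistical advantage.

The lower bounds rest on two constructions. One is a chain of length $r$ whose Hessian has nuclear norm $O(\log r)$ everywhere. The other is an oracle that marks each reply with the list of samples that led to it.

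## 2 Related Work

**Gradient Compression.** Sign and low-rank compressors [3, 4] are often combined with error feedback [5]. Random linear compressors have been analysed through the Hessian spectrum [1, 2, 6, 7], and recent work retains uncompressed statistical rates under aggressive compression [8]. Voting on signs comes from signSGD [4], and FeedSign [9] votes on signs along shared random directions. We do not claim this message format as new. To our knowledge, no earlier result gives a compressor a polynomial advantage in non-convex sample complexity over a class as broad as that of Theorem 5.2.

**Complexity of Stationary Points.** Arjevani et al. [11], building on [12], prove that $\Omega(\epsilon^{-4})$ oracle calls are needed. Their bound extends to algorithms that revisit samples, but it still counts calls, as do the second-order bounds with reuse in [15]. Foster et al. [14] distinguish sample complexity from oracle complexity for convex problems. SPIDER [13] reaches $\epsilon^{-3}$ under mean-squared smoothness of the sample gradients, which we do not assume. We borrow hidden directions and Bernoulli revelation from [11, 12].

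**Adaptive Data Analysis.** Noisy answers allow a dataset to support quadratically many adaptive queries [16]. Feldman and Steinke use blocks of samples to handle bounded variance [17], and leave-one-out divergence to bound information [18]. Blanc [19] shows that subsampled queries with short outputs suffice. Our Lemma 4.2 is an instance of these ideas. Privacy noise has given population stationarity bounds that depend on $d$ [20], and empirical bounds that depend on an effective rank [21]. Our oracle is inspired by fingerprinting attacks [22, 23] and by overfitting constructions in convex optimization [24].

## 3 Top-heavy Hessians and Sample Reuse

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $0$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. We write $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

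**Assumption 3.1** (Smoothness). *$f$ is $C^2$, $\|\nabla^2f(x)\|\le L$ for all $x$, and $f(0)-\inf f\le\Delta$.*

**Assumption 3.2** (Bounded variance). *A measurable oracle $g$ and a distribution $\mathcal D$ satisfy, for all $x$,*
$$\mathbb E_{z\sim\mathcal D}\,g(x,z)=\nabla f(x),\qquad \mathbb E_{z\sim\mathcal D}\|g(x,z)-\nabla f(x)\|^2\le\sigma^2 .$$

**Assumption 3.3** (Top-heavy Hessian). *$\operatorname{tr}\nabla^2f(x)\le T$ for all $x$, where $T\ge L$.*

Assumption 3.3 concerns only the population objective. The Hessian domination $\nabla^2f\preceq\mathbf A$ of [1] implies it with $T=\max\{L,\operatorname{tr}\mathbf A\}$.

An *algorithm with $n$ samples and $Q$ queries* is run on i.i.d. samples $z_1,\dots,z_n\sim\mathcal D$. At most $Q$ times, it chooses a pair $(x,i)$ and receives $g(x,z_i)$. It then outputs a point $\hat x$. It may be adaptive and randomized. Its *iterates* are its query points and its output. It is *single-pass* if it uses each index at most once.

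The next proposition shows that a very small Hessian spectrum is compatible with a long sequence of directions that must be found in order. It is proved in Appendix D.

**Proposition 3.4.** *Let $J(M)=\lceil 2M\sqrt{1+M^2}+(1+M^2)/4\rceil$, so that $J(1/4)=1$. For every $r\ge2$ there is a $C^2$ function $h:\mathbb R^r\to\mathbb R$ with the following properties.*

*(a) $h$ is non-increasing in each coordinate, $h(0)-\inf h\le r+1$, and $\|\nabla^2h(y)\|_*\le C\log r$ for all $y$.*

*(b) $\sum_s|\partial_sh(y)|/\sqrt{1+\min\{y_s^2,r\}}\le 3/2$ for all $y$.*

*(c) Let $M>0$ and $y_s\le M$. Then $\partial_{s'}h(y)=0$ whenever $s'\ge s+J(M)$ and $y_{s'}\ge-M$. If also $s+J(M)\le r+1$, then $\|\nabla h(y)\|\ge c/\sqrt{\log r}$.*

## 4 REPEAT: One-Bit Projection for Multi-epoch Training

---

**Algorithm 1** REPEAT

**Require:** $B$ nodes, each holding a fixed shard of $b$ samples; budget $m$; step size $\eta$; a common random generator; $x^0=0$.

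**for** $k=0,\dots,K-1$ **do**

- STEP 1. Node $j$ computes the mean $g_j(x^k)$ of $g(x^k,z)$ over its shard. It sets $a_j=g_j(x^k)/\|g_j(x^k)\|$, or a fixed unit vector if the mean is zero.
- STEP 2. Draw fresh common $\xi_1,\dots,\xi_m\sim N(0,I_d)$. Node $j$ casts the votes $\operatorname{sign}\langle a_j,\xi_i\rangle$ for $i\in[m]$.
- STEP 3. All-reduce the votes to obtain their averages $v_1,\dots,v_m\in[-1,1]$.
- STEP 4. Draw independent common signs $s_i\in\{\pm1\}$ with means $v_i/2$.
- STEP 5. Set $x^{k+1}=x^k-\frac\eta m\sum_i s_i\xi_i$.

**end for**

**Output** a uniformly random one of $x^0,\dots,x^{K-1}$.

---

There is an equivalent *sampled form*. For each $i$ independently, choose a uniform node $j_i$ and a sign $e_i$ that equals $+1$ with probability $3/4$. Set $s_i=e_i\operatorname{sign}\langle a_{j_i},\xi_i\rangle$. The iterates have the same law, and only the chosen nodes compute a gradient.

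### 4.1 Sign Projection Compressor

**Lemma 4.1.** *Suppose Assumptions 3.1 and 3.3 hold, and let $\bar a=\frac1B\sum_ja_j$. Conditionally on the samples and the past,*
$$\mathbb Ef(x^{k+1})\le f(x^k)-\frac{\eta}{\sqrt{2\pi}}\langle\nabla f(x^k),\bar a\rangle+\frac{\eta^2}2\Big(L+\frac{T+L}m\Big).$$

### 4.2 Reusing the Shards

Call $x$ *good* if at least $7/8$ of the nodes satisfy $\|g_j(x)-\nabla f(x)\|\le4\sigma/\sqrt b$.

**Lemma 4.2.** *Suppose Assumption 3.2 holds and $B\ge10^4\sqrt{Km}$. With probability at least $0.98$, all of $x^0,\dots,x^{K-1}$ are good.*

**Remark 4.3.** Lemma 4.2 uses only that each iterate is a function of the earlier signs and Gaussian vectors. It remains true if STEP 5 passes the reconstruction to another optimizer. Both lemmas are proved in Appendix B.

## 5 Sample Complexity Guarantee

Write $\kappa=L\Delta/\epsilon^2$. The proofs for this section are in Appendix C.

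**Theorem 5.1** (REPEAT). *Suppose Assumptions 3.1–3.3 hold, $\kappa\ge1$ and $\sigma\ge\epsilon$. Set*
$$K=\lceil10^5\kappa\rceil,\quad m=\lceil T/L\rceil,\quad b=\lceil10^5\sigma^2/\epsilon^2\rceil,\quad B=\lceil10^4\sqrt{Km}\rceil,\quad\eta=\sqrt{\Delta/(LK)}.$$
*In every dimension, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $9/10$, using*
$$n=Bb=O\Big(\frac{\sigma^2\sqrt{T\Delta}}{\epsilon^3}\Big)$$
*samples. It takes $O(L\Delta/\epsilon^2)$ rounds, and each node casts $O(T\Delta/\epsilon^2)$ one-bit votes. The sampled form makes $O(T\Delta\sigma^2/\epsilon^4)$ queries.*

For the lower bounds, put $\Lambda=\log(3+\kappa\sigma/\epsilon)$ and assume
$$\min\{\kappa,\ \sigma^2/\epsilon^2\}\ge C\Lambda^3.\tag{1}$$
For fixed $L,\Delta,\sigma>0$, this holds for all small $\epsilon$.

Call $(f,g,\mathcal D)$ a *low-trace instance* if it satisfies Assumptions 3.1 and 3.2 and $\|\nabla^2f(x)\|_*\le L$ for all $x$. Such an instance satisfies Assumption 3.3 for every $T\ge L$.

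**Theorem 5.2** (Iterates of norm below $\sqrt d$). *Assume (1) and fix $Q\ge1$. There are $\Gamma$, depending only on $L,\Delta,\sigma,\epsilon$, and*
$$d_0=\operatorname{poly}(Q,\kappa,\sigma/\epsilon),\qquad \rho=\frac{\epsilon/L}{\operatorname{poly}(Q,\kappa,\sigma/\epsilon)}$$
*with the following property. Let $d\ge d_0$, and take any algorithm with $Q$ queries and*
$$n\le \frac{c\,L\Delta\sigma^2}{\epsilon^4\Lambda^3}\tag{2}$$
*samples. Then there is a low-trace instance with $\|g(x,z)\|\le\Gamma$ everywhere, on which*
$$\Pr\big[\hat x\text{ is }\epsilon\text{-stationary and all iterates have norm at most }\rho\sqrt d\,\big]\le1/10 .$$

**Corollary 5.3** (Standard optimizers). *Assume (1) and (2). Fix the number of steps, the batch sizes and all other hyperparameters, and allow any rule for choosing sample indices. For large enough $d$, each method below succeeds with probability at most $1/5$ on some low-trace instance:*

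1. *SGD, with or without momentum.*
2. *Adam with a positive stabilizer, or any Adam-type method whose preconditioner is bounded independently of $d$.*
3. *The methods above with a compressor satisfying $\mathbb E\|\mathcal C(v)-v\|^2\le\|v\|^2$, such as Top-$k$ or PowerSGD, with or without error feedback.*
4. *The methods in 1 and 2 with a compressor satisfying $\mathbb E\|\mathcal C(v)\|^2\le o(d)\|v\|^2$, without error feedback.*

*The output may be any convex combination of the points visited.*

**Remark 5.4.** On low-trace instances, REPEAT needs $O(\sqrt\kappa)$ batches of size $\sigma^2/\epsilon^2$, while these optimizers need $\tilde\Omega(\kappa)$. For general $T$, the gap is a factor $\sqrt{\kappa L/T}$ up to logarithms. The iterates of REPEAT satisfy $\mathbb E\max_k\|x^k\|^2\le\eta^2K^2d$, so the order $\sqrt d$ in Theorem 5.2 cannot be raised.

The next two theorems show that sample reuse and the trace bound are also necessary for the improvement. Neither restricts the norm of the iterates.

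**Theorem 5.5** (One pass). *Assume (1) and $d\ge C\kappa$. Every single-pass algorithm with $n\le cL\Delta\sigma^2/(\epsilon^4\Lambda^5)$ samples succeeds with probability at most $1/10$ on some low-trace instance.*

**Theorem 5.6** (No trace bound). *Assume (1) and $d\ge\operatorname{poly}(Q,\kappa,\sigma/\epsilon)$. Every algorithm with $Q$ queries and $n\le cL\Delta\sigma^2/\epsilon^4$ samples succeeds with probability at most $1/10$ on some instance satisfying Assumptions 3.1 and 3.2.*

## 6 Conclusion

Under a pointwise Hessian trace bound, one-bit Gaussian projection lowers the worst-case sample cost of non-convex stationarity from $\epsilon^{-4}$ to $\epsilon^{-3}$. For algorithms with dimension-independent query budgets, any such improvement needs a restriction on the problem beyond smoothness and bounded variance. Under the trace bound it also needs repeated use of the data and iterates of norm $\Omega(\sqrt d)$. We have not determined whether another algorithm can go below $\epsilon^{-3}$ under the same assumptions.

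## A Discussion

**Scope.** The separation is worst-case and concerns very high compression ratios. It does not show that the same mechanism caused the empirical gains in [1]. The hard instances obey the trace bound at every point, but we do not claim that one matrix of small trace dominates all their Hessians. Methods that deliberately add noise of norm $\Theta(\sqrt d)$, such as Langevin dynamics, are outside Corollary 5.3.

**Oracles Given by Losses.** As in the main model of [11], the hard oracles need not be gradient fields. For finite-precision algorithms they can be made so. Suppose the queries lie in a fixed set $\mathcal G$ whose points are more than $2\tau$ apart. Let $\chi$ be a smooth radial bump, supported in the unit ball and equal to $1$ near $0$. Define
$$F(x,z)=f(x)+\sum_{x'\in\mathcal G}\chi\Big(\frac{x-x'}\tau\Big)\big\langle g(x',z)-\nabla f(x'),\,x-x'\big\rangle .$$
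Then $\mathbb EF(\cdot,z)=f$ and $\nabla F=g$ on $\mathcal G$. At most one summand is nonzero at any point, so $\nabla F$ has variance at most $C\sigma^2$ everywhere.

**Relation to the Analysis of SEPARATE.** REPEAT has no error feedback, and we use none of the convergence theorems of [1]. Equation (27) there drops the expected norm of the compression error on the ground that the error has mean zero, which does not follow.

## B Properties of the REPEAT Compressor

*Proof of Lemma 4.1.* Use the sampled form and put $\gamma_i=\langle a_{j_i},\xi_i\rangle$. Condition on all $j_i,e_i,\gamma_i$. The component of $s_i\xi_i$ along $a_{j_i}$ is $e_i|\gamma_i|a_{j_i}$. The orthogonal components are independent with laws $N(0,I-a_{j_i}a_{j_i}^\top)$. Hence $x^{k+1}=x^k-\eta U-\eta Z$, where
$$U=\frac1m\sum_ie_i|\gamma_i|a_{j_i},\qquad Z\sim N\Big(0,\frac{I-M}m\Big),\qquad M=\frac1m\sum_ia_{j_i}a_{j_i}^\top .$$
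The matrix $M$ is positive semidefinite with trace one. For any $y$, Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb Ef(y-\sqrt tZ)=\frac1{2m}\mathbb E\operatorname{tr}\big[(I-M)\nabla^2f(y-\sqrt tZ)\big]\le\frac{T+L}{2m}.$$
Integrate over $t\in[0,\eta^2]$ with $y=x^k-\eta U$, and apply
$$f(y)\le f(x^k)-\eta\langle\nabla f(x^k),U\rangle+\tfrac12L\eta^2\|U\|^2.$$
The lemma follows from $\mathbb EU=\frac12\sqrt{2/\pi}\,\bar a$ and $\mathbb E\|U\|^2\le1$. $\square$

*Proof of Lemma 4.2.* Let $\mathcal S=(\mathcal S_1,\dots,\mathcal S_B)$ be the shards, $\Xi$ all the Gaussian vectors, and $Y$ all $Km$ signs. The iterates are functions of $(\Xi,Y)$. The shards and $\Xi$ are mutually independent, so the chain rule gives
$$I(\mathcal S;\Xi,Y)=\sum_jI(\mathcal S_j;Y\mid\mathcal S_{<j},\Xi)\le\sum_jI(\mathcal S_j;Y\mid\mathcal S_{-j},\Xi).$$
The $j$-th term is at most the expected KL divergence from the law of $Y$ given $(\mathcal S,\Xi)$ to any law depending only on $(\mathcal S_{-j},\Xi)$. Choose the law obtained by replacing every vote of node $j$ with zero.

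Given the earlier signs, the two probabilities $q,q'$ that the next sign is $+1$ lie in $[1/4,3/4]$ and differ by at most $1/(4B)$. Their divergence is at most $(q-q')^2/(q'(1-q'))\le1/(3B^2)$. Summing over signs and nodes,
$$I(\mathcal S;\Xi,Y)\le\frac{Km}{3B}.$$

At a fixed $x$, each node violates the accuracy bound with probability at most $1/16$, by Chebyshev's inequality. By Hoeffding's inequality, $x$ fails to be good with probability at most $e^{-B/128}$.

Let $E$ be the event that one of $x^0,\dots,x^{K-1}$ is not good. Under the product of the laws of $\mathcal S$ and $(\Xi,Y)$, its probability is at most $Ke^{-B/128}\le e^{-B/256}$. Data processing applied to the indicator of $E$ gives $I(\mathcal S;\Xi,Y)\ge\Pr(E)B/256-\ln2$. Therefore
$$\Pr(E)\le\frac{86Km}{B^2}+\frac{178}B\le0.02.\qquad\square$$

## C Deferred Proofs in Section 5

### C.1 Useful Lemmas

**Lemma C.1** (Scaling). *Suppose $H$ has Hessian norm at most $A$ (operator or nuclear), satisfies $H(0)-\inf H\le12r$, and has an oracle of variance $V$. For $\gamma>0$, set*
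$$\ell=\frac{2\epsilon A}{\gamma L},\qquad f(x)=\frac{2\epsilon\ell}\gamma H(x/\ell),$$
*and scale the oracle accordingly. Then $\nabla^2f$ has the same norm bounded by $L$, and $\|\nabla H(x/\ell)\|\ge\gamma$ implies $\|\nabla f(x)\|\ge2\epsilon$. Assumptions 3.1 and 3.2 hold if*
$$r\le\frac{\kappa\gamma^2}{48A},\qquad V\le\frac{\gamma^2\sigma^2}{4\epsilon^2}.$$

*Proof.* Values, gradients and Hessians are multiplied by $4\epsilon^2A/(\gamma^2L)$, $2\epsilon/\gamma$ and $L/A$, respectively. $\square$

Let $\operatorname{prog}(y)=\max\{s:|y_s|>1/4\}$, with value $0$ if there is no such $s$. Call $h:\mathbb R^r\to\mathbb R$ a *chain* if, for every $y$ and $t=\operatorname{prog}(y)$,
$$\|\nabla h(y)\|\le23\sqrt r,\qquad|\partial_{t+1}h(y)|\le23\ \text{ if }t<r,\qquad\partial_sh(y)=0\ \text{ for }s>t+1 .$$
The function of Proposition 3.4 is a chain, by (b) and by (c) with $M=1/4$.

For $x=(x_1,\dots,x_r)\in(\mathbb R^D)^r$ and vectors $u_s\in\mathbb R^D$, write
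$$y_s(x)=\langle x_s,u_s\rangle,\qquad H(x)=h(y(x)).$$

**Lemma C.2** (Marked replies). *Let $h$ be a chain, $0<p\le1/2$, $R\ge1$, and*
$$D\ge R^2D_0,\qquad D_0=\lceil CQ^4r^3p^{-2}\log(2rQ)\rceil.$$
*Take any algorithm with $Q$ queries and $n\le r/(40p)$ samples. There are vectors $u_s$ with norms in $[0.9,1.1]$, and an unbiased oracle for $H$ with variance at most $C/p$ and norm at most $C\sqrt r/p$, such that*
$$\Pr\big[\,|y_r(\hat x)|>1/4\text{ and all iterates have norm at most }R\,\big]\le1/10 .$$

*Proof.* **Step 1: the oracle.** A *label* is a sequence of at most $r$ distinct elements of $[2r]$. Write $\lambda|s$ for the prefix of $\lambda$ of length $s$, and $\lambda z$ for $\lambda$ followed by $z$. Put $\delta=p/r$.

Draw all $u_s$, and a vector $\zeta_\lambda$ for each nonempty label, independently from $N(0,I_D/D)$. For a label $\lambda$ of length $s$, define the marked copy
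$$c_\lambda=u_s+\delta\zeta_\lambda .$$
There are at most $(2r)^{r+1}$ labels. So with probability at least $0.99$, all $u_s$ and $\zeta_\lambda$ have norms in $[0.9,1.1]$. Call such a draw *regular*.

A sample $z$ equals each element of $[2r]$ with probability $p/(2r)$. It equals a special symbol $*$ with probability $\delta$, and equals $0$ otherwise.

Given $x$, let $y=y(x)$, $t=\operatorname{prog}(y)$ and $a=\nabla h(y)$. Let $\lambda$ be the label of length $t$ that maximizes $\operatorname{sign}(y_t)\langle x_t,c_\lambda\rangle$, with ties broken in a fixed order. For $t=0$, let $\lambda$ be empty. Put $p_t=p(2r-t)/(2r)\ge p/2$, and define $g^0(x,z)$ block by block:
$$g^0_s(x,z)=\begin{cases}a_s\,c_{\lambda|s}&s\le t,\\ a_s\,c_{\lambda z}/p_t&s=t+1,\ z\in[2r],\ z\text{ does not occur in }\lambda,\\0&\text{otherwise.}\end{cases}$$

Let $\beta(x)=\mathbb E_zg^0(x,z)-\nabla H(x)$. Its block $s$ is $\delta a_s$ times a vector $\zeta_\mu$ or an average of such vectors. For a regular draw, $\|\beta(x)\|\le26\delta\sqrt r$. Set
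$$g(x,z)=g^0(x,z)-\mathbf 1\{z=*\}\,\beta(x)/\delta .$$
This oracle is exactly unbiased. Only block $t+1$ of $g^0$ depends on $z$, and $|a_{t+1}|\le23$. For a regular draw, the variance is therefore at most $C/p+C\delta r\le C/p$, and $\|g\|\le C\sqrt r/p$.

**Step 2: a simulated interaction.** Treat the output as one more query, so there are at most $Q+1$ queries. The simulation keeps a prefix-closed set $O$ of disclosed labels, initially containing only the empty label. On a query $(x,i)$, it proceeds as follows.

1. If $\|x\|>R$, stop. Otherwise disclose $y(x)$ and compute $t$.
2. If $O$ has no label of length $t$, stop. Otherwise select $\lambda$ as in Step 1, but maximize only over $O$.
3. If $t<r$ and $z_i\in[2r]$ does not occur in $\lambda$, add $\lambda z_i$ to $O$ and disclose $c_{\lambda z_i}$.
4. Reply with the formula for $g^0$, using this $\lambda$.

The *view* consists of the algorithm's random seed, the samples and all disclosures. It determines the replies and the next query.

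**Step 3: small inner products.** Fix a block $s$. Let $x^k$ be the $k$-th simulated query, and let $O^k$ be the set of labels of length $s$ disclosed before it. Then $|O^k|\le Q$. Define
$$W^k=\delta u_s-\sum_{\mu\in O^k}\zeta_\mu .$$
Let $v^k$ be the normalized component of $x^k_s$ orthogonal to $x^1_s,\dots,x^{k-1}_s$, or zero if that component vanishes.

Before query $k$, the disclosures concerning block $s$ are equivalent to $\langle v^i,u_s\rangle$ for $i<k$ and $c_\mu$ for $\mu\in O^k$. These are adaptively chosen linear functionals of a Gaussian family. By successive conditioning, the posterior is the same as if the realized functionals had been fixed in advance.

With those functionals fixed, $W^k$ is uncorrelated with each disclosed $c_\mu$, because their covariance is $(\delta-\delta)I_D/D$. Also $v^k\perp v^i$ for $i<k$, and different blocks are independent. Consequently, given the view before query $k$, each of
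$$\langle v^k,W^k\rangle\qquad\text{and}\qquad\langle v^k,\zeta_\mu\rangle\quad(\mu\notin O^k\text{ of length }s)$$
is a centered Gaussian of variance at most $(Q+1)/D$. Take a union bound over $k$, $s$ and $\mu$. With probability at least $0.99$, all these variables have absolute value at most
$$\theta=C\sqrt{Qr\log(2rQ)/D}.$$

Assume this event, and let $i\le k$. A label outside $O^k$ is also outside $O^i$, so $|\langle v^i,\zeta_\mu\rangle|\le\theta$ for $\mu\notin O^k$. Moreover, $W^k=W^i-\sum_{\mu\in O^k\setminus O^i}\zeta_\mu$, so $|\langle v^i,W^k\rangle|\le(Q+1)\theta$.

The vector $x^k_s$ lies in the span of $v^1,\dots,v^k$. The choice of $D$ ensures $R(Q+1)^{3/2}\theta\le\delta/8$. Thus, whenever $\|x^k\|\le R$,
$$|\langle x^k_s,W^k\rangle|\le\frac\delta8,\qquad|\langle x^k_s,\zeta_\mu\rangle|\le\frac{\delta}{8(Q+1)}\quad(\mu\notin O^k).\tag{3}$$

**Step 4: progress identifies a disclosed label.** Suppose $|y_s(x^k)|>1/4$, and let $e$ be the sign of $y_s(x^k)$. By (3),
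$$\sum_{\mu\in O^k}e\langle x^k_s,\zeta_\mu\rangle=\delta|y_s(x^k)|-e\langle x^k_s,W^k\rangle>\frac\delta8 .$$
So $O^k$ is nonempty, and one of its labels has $e\langle x^k_s,\zeta_\mu\rangle>\delta/(8Q)$. By (3), this exceeds the value at every undisclosed label. Since
$$e\langle x^k_s,c_\mu\rangle=|y_s(x^k)|+\delta e\langle x^k_s,\zeta_\mu\rangle,$$
the real oracle and the simulation select the same label. If no sample equals $*$, the two interactions therefore coincide for as long as the iterates have norm at most $R$.

Every disclosed label consists of distinct sample values in $[2r]$. If $|y_r(\hat x)|>1/4$, a label of length $r$ was disclosed, so at least $r$ samples lie in $[2r]$. This has probability at most $np/r\le1/40$. Some sample equals $*$ with probability at most $n\delta\le1/40$.

The event in the lemma thus has probability at most $0.06$ over all the randomness. Conditioned on a regular draw, its probability is below $0.1$. Some regular draw therefore has the stated property. $\square$

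### C.2 Proof of Theorem 5.1

Put $\alpha=4\sigma/\sqrt b$. A node with $\|g_j-\nabla f\|\le\alpha$ satisfies
$$\langle\nabla f,a_j\rangle\ge\|g_j\|-\alpha\ge\|\nabla f\|-2\alpha.$$
Every node satisfies $\langle\nabla f,a_j\rangle\ge-\|\nabla f\|$. At a good point, therefore,
$$\langle\nabla f,\bar a\rangle\ge\tfrac34\|\nabla f\|-2\alpha .$$

Let $\tau$ be the first $k<K$ for which $x^k$ is not good, or $K$ if there is none. The event $\{k<\tau\}$ is determined by the samples and $x^0,\dots,x^k$. Our choice of $m$ gives $(T+L)/m\le2L$. Summing Lemma 4.1 over $k<\tau$ yields
$$\frac\eta{\sqrt{2\pi}}\,\mathbb E\sum_{k<\tau}\Big(\tfrac34\|\nabla f(x^k)\|-2\alpha\Big)\le\Delta+\tfrac32L\eta^2K .$$
With the stated parameters,
$$\frac1K\,\mathbb E\sum_{k<\tau}\|\nabla f(x^k)\|\le9\sqrt{\frac{L\Delta}K}+\frac{11\sigma}{\sqrt b}\le0.07\epsilon .$$
By Markov's inequality and Lemma 4.2, the output fails with probability at most $0.07+0.02$. The resource bounds are $n=Bb$ samples, $K$ rounds, $Km$ votes per node and $Kmb$ queries in the sampled form. $\square$

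### C.3 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Apply Lemma C.2 to the function of Proposition 3.4. For $r\le\kappa$, part (a) gives $\|\nabla^2H\|_*\le C\Lambda$. Part (c) gives $\|\nabla H(x)\|\ge c/\sqrt\Lambda$ whenever $|y_r(x)|\le1/4$.

Use Lemma C.1 with $A=C\Lambda$, $\gamma=c/\sqrt\Lambda$ and $V=C/p$. Its conditions hold for
$$r=\lfloor c\kappa/\Lambda^2\rfloor,\qquad p=C\Lambda\epsilon^2/\sigma^2 .$$
By (1), $r\ge2$ and $p\le1/2$. By (2), $n\le r/(40p)$.

For $d\ge d_0:=2rD_0$, take $D=\lfloor d/r\rfloor$ and $R=\sqrt{D/D_0}$, and let $f$ ignore the leftover coordinates. After scaling, the radius is $\ell R\ge(\epsilon/L)\sqrt{d/d_0}$, so we may take $\rho=\epsilon/(L\sqrt{d_0})$. The replies are bounded by $\Gamma=C\epsilon\sqrt r/(\gamma p)$, which does not depend on $Q$ or $d$. $\square$

*Proof of Corollary 5.3.* All replies have norm at most $\Gamma$. In cases 1 and 2, each step has length bounded independently of $d$.

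In case 3, the root mean square norm of the feedback residual grows by at most a constant times $\Gamma$ per step. So the messages and steps have second moments bounded independently of $d$. In case 4, these second moments are $o(d)$.

The number of steps is fixed, so in all cases $\mathbb E\max_k\|x^k\|^2=o(d)$. By Markov's inequality, the iterates leave the ball of radius $\rho\sqrt d$ with probability $o(1)$. Now apply Theorem 5.2. $\square$

### C.4 Proof of Theorem 5.5

**Step 1: the function.** Fix a smooth convex $\varphi$ with $\varphi(\tau)=0$ for $\tau\le1/4$ and $\varphi(\tau)=\tau-3/8$ for $\tau\ge1/2$. Then $0\le\varphi'\le1$ and $0\le\tau\varphi'-\varphi\le3/8$. For $x,u\in\mathbb R^D$ with $\|u\|\le1$, define
$$N(x)=\sqrt{1+\|x\|^2},\qquad\tau=\frac{\langle x,u\rangle+2}{N},\qquad Y(x,u)=N\,(2\varphi(\tau)-1).$$
With $\mu=1+2(\tau\varphi'-\varphi)\in[1,7/4]$, differentiation in $x$ gives
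$$\nabla Y=2\varphi'u-\frac{\mu x}N,\qquad\nabla^2Y=\frac{2\varphi''}N\Big(u-\frac{\tau x}N\Big)\Big(u-\frac{\tau x}N\Big)^{\!\top}-\mu\nabla^2N .$$
Hence $|Y|\le5N$, $\|\nabla Y\|\le4$ and $\|\nabla^2Y\|\le C/N$.

For a unit vector $u$, we also have $\|\nabla Y\|\ge1/4$. If $\tau\ge1/2$, this follows from $2-7/4=1/4$. Otherwise $\langle x,u\rangle<\|x\|/2-3/2$. Then $\|x\|>1$, and the angle between $x$ and $u$ exceeds $60^\circ$. So $\mu x/N$ is at distance at least $\sqrt{3/8}$ from the ray spanned by $u$.

Let $u_1,\dots,u_r$ be independent uniform unit vectors, and let $h$ be the function of Proposition 3.4. Set
$$H_u(x)=h\big(Y(x_1,u_1),\dots,Y(x_r,u_r)\big).$$
The chain rule and parts (a) and (b) give
$$\|\nabla^2H_u\|_*\le16\|\nabla^2h\|_*+\sum_s|\partial_sh|\frac{CD}{N(x_s)}\le C(\log r+D).$$
Also $\|\nabla H_u\|\ge\|\nabla h\|/4$. Since $Y(0,u)>0$ and $h$ is non-increasing, $H_u(0)-\inf H_u\le r+1$.

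**Step 2: the oracle.** At a point $x$, call block $s$ *aligned* if $\langle x_s,u_s\rangle>N(x_s)/8$. Obtain $u^\circ$ from $u$ by replacing $u_s$ with zero in each unaligned block. Let $G^\circ=\nabla H_{u^\circ}(x)$, where $u^\circ$ is held fixed in the differentiation.

In an unaligned block with $N(x_s)\ge16$, we have $\tau\le1/4$ for both $u_s$ and $0$. The replacement then changes neither $Y$ nor $\nabla Y$. Let $I$ be the set of the other unaligned blocks. On $I$, both versions of $Y$ lie in $[-80,80]$.

Put $J_0=J(81)$ and $I_0=\{s\in I:s<\min I+J_0\}$, with $I_0$ empty if $I$ is empty. For $s\in I\setminus I_0$, part (c) shows that $\partial_sh$ vanishes on the open set where all coordinates in $I$ lie in $(-81,81)$. By symmetry of the Hessian, changing such a coordinate within that set does not change $\nabla h$.

It follows that $\nabla H_u(x)$ is determined by $x$, $u^\circ$ and $(u_s)_{s\in I_0}$. Since $|I_0|\le J_0$, parts (a) and (b) also give $\|\nabla H_u(x)-G^\circ\|\le C\log r$. For $z\sim\operatorname{Bernoulli}(p)$, define
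$$g(x,z)=G^\circ+\frac zp\big(\nabla H_u(x)-G^\circ\big).$$
This oracle is unbiased and has variance at most $C\log^2r/p$.

**Step 3: counting disclosures.** Simulate the oracle by treating every undisclosed block as unaligned, and by disclosing $(u_s)_{s\in I_0}$ whenever $z=1$. In this simulation the undisclosed vectors remain independent and uniform.

By the spherical cap bound, a given undisclosed block is aligned at a given iterate with probability at most $e^{-D/128}$. Take $D=\lceil128\ln(100r(n+1))\rceil$. With probability at least $0.99$, no undisclosed block is aligned at any iterate, and the real interaction equals the simulation.

Each sample is used at most once, so the expected number of disclosed blocks is at most $J_0np$. If $n\le r/(80J_0p)$, at most $r/4$ blocks are disclosed with probability at least $0.95$.

For $r\ge4J_0$, some block $s\le r/2$ is then undisclosed and unaligned at $\hat x$. Its value of $Y$ is at most $80$. Part (c) gives $\|\nabla H_u(\hat x)\|\ge c/\sqrt{\log r}$. By averaging, this holds with probability at least $0.9$ for some fixed $u$.

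Finally, $D=O(\Lambda)$. Apply Lemma C.1 with $A=C\Lambda$, $\gamma=c/\sqrt\Lambda$ and
$$r=\lfloor c\kappa/\Lambda^2\rfloor,\qquad p=C\Lambda^3\epsilon^2/\sigma^2.$$
Condition (1) ensures $r\ge4J_0$ and $p\le1$. The dimension used is $rD\le C\kappa$, and any further coordinates are ignored. $\square$

### C.5 Proof of Theorem 5.6

We use the smooth function $h:\mathbb R^r\to\mathbb R$ of Carmon et al. [12]. By [11, Lemma 2], it has these properties:

- $h(0)-\inf h\le12r$, $\nabla h$ is $152$-Lipschitz, and $\|\nabla h\|_\infty\le23$.
- If $|y_s|\le1/2$ for all $s>t$, then $\partial_sh(y)=0$ for all $s>t+1$.
- If $|y_r|\le1$, then some $j$ satisfies $|y_j|\le1$ and $|\partial_jh(y)|>1$.

In particular, $h$ is a chain. As in [12], we confine the queries by a radial map.

Put $R_0=110\sqrt r$. Fix a smooth, concave, non-decreasing $\chi\le2$ with $\chi(t)=t$ on $[0,1]$ and $\chi$ constant on $[3,\infty)$. Let $\Pi(x)=R_0\chi(\|x\|/R_0)\,x/\|x\|$, with $\Pi(0)=0$. This map is the identity on the ball of radius $R_0$. It satisfies $\|\Pi\|\le2R_0$, $\|\mathrm D\Pi\|\le1$ and $\|\mathrm D^2\Pi\|\le C/R_0$.

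For $H$ and $g$ as in Lemma C.2, define
$$\tilde H(x)=H(\Pi(x))+\frac{\|x\|^2}8,\qquad\tilde g(x,z)=\mathrm D\Pi(x)^\top g(\Pi(x),z)+\frac x4 .$$
Since $\|\nabla H\|\le26\sqrt r$, we have $\|\nabla^2\tilde H\|\le C$. Also $\tilde H(0)-\inf\tilde H\le12r$, and $\tilde g$ is unbiased with variance at most $C/p$.

An algorithm for $\tilde H$ induces an algorithm for $H$ whose iterates $\Pi(x)$ have norm at most $2R_0$. Let $n\le r/(40p)$ and $D\ge4R_0^2D_0$. Lemma C.2 gives an instance on which $|y_r(\Pi(\hat x))|\le1/4$ with probability at least $0.9$. On this event there are two cases.

- If $\|\hat x\|\ge R_0$, then $\|\nabla\tilde H(\hat x)\|\ge R_0/4-26\sqrt r>1$.
- If $\|\hat x\|<R_0$, take $j$ from the third property above. Then $|\langle\nabla_{x_j}\tilde H(\hat x),u_j\rangle|\ge0.81-0.25$, so $\|\nabla\tilde H(\hat x)\|\ge1/2$.

Apply Lemma C.1 with $A=C$, $\gamma=1/2$, $r=\lfloor c\kappa\rfloor$ and $p=C\epsilon^2/\sigma^2$. $\square$

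## D A Long Chain with a Top-heavy Hessian

We prove Proposition 3.4. The construction starts from a maximum of shifted coordinates, as in [25], and smooths it by a variational formula of the type studied in [26]. Its distinguishing feature is that both the slope and the smoothing width grow with each coordinate.

**Definition of $h$.** For $y\in\mathbb R$, let
$$S(y)=1+\frac{ry^2}{r+y^2},\qquad P(y)=\int_0^y\sqrt{S(t)}\,dt .$$
The function $S$ is even and increasing in $|y|$, and $P$ is odd. Direct differentiation gives
$$1\le S\le1+\min\{y^2,r\},\qquad|S'|\le2\sqrt S,\qquad|S''|\le2,\qquad|P''|\le1.\tag{4}$$

Put $\nu=1+\lceil\ln(r+1)\rceil$ and $\psi(\omega)=\omega_+^{\nu+1}/(\nu+1)$. For $y\in\mathbb R^r$, set $y_{r+1}=0$. For $s\in[r+1]$ and $v\in\mathbb R$, define
$$q_s=-s-P(y_s),\qquad w_s=\frac{S(y_s)}4,\qquad\omega_s=\frac{q_s-v}{w_s},$$
$$\Psi(v,y)=v+\sum_{s=1}^{r+1}w_s\psi(\omega_s),\qquad h(y)=\min_v\Psi(v,y).$$

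The function $\Psi$ is $C^2$, and it is convex and coercive in $v$. Its minimizer $v=v(y)$ is the unique solution of
$$\sum_{s=1}^{r+1}\pi_s=1,\qquad\pi_s:=\psi'(\omega_s)=(\omega_s)_+^\nu .$$
At this point $\Psi_{vv}=\sum_s\psi''(\omega_s)/w_s>0$. By the implicit function theorem, $v(y)$ is $C^1$. Hence $\nabla h=\nabla_y\Psi$ is $C^1$.

From now on, all quantities are evaluated at $v=v(y)$. Since $\pi_s\le1$, we have $\omega_s\le1$, that is,
$$v\ge q_s-w_s\quad\text{for all }s\in[r+1].\tag{5}$$

**Gradient.** Primes on $q_s$ and $w_s$ denote derivatives in $y_s$. We have
$$\partial_sh=\psi'q_s'+(\psi-\omega_s\psi')w_s'=-\pi_s\Big(\sqrt{S(y_s)}+\frac\nu{\nu+1}\,\omega_sw_s'\Big).$$
By (4), $|w_s'|\le\sqrt{S(y_s)}/2$. Therefore
$$\tfrac12\pi_s\sqrt{S(y_s)}\le-\partial_sh\le\tfrac32\pi_s\sqrt{S(y_s)}.\tag{6}$$
This proves monotonicity and part (b).

For the range, (5) with $s=r+1$ gives $h\ge v\ge-r-5/4$. Also $h(0)\le\Psi(-1,0)=-1$.

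**Hessian.** Put
$$b_s=\frac{\psi''(\omega_s)}{w_s}(q_s'-\omega_sw_s')^2,\qquad e_s=\psi'q_s''+(\psi-\omega_s\psi')w_s''.$$
Implicit differentiation gives
$$\nabla^2h=\operatorname{diag}(b_s+e_s)-\frac{\Psi_{yv}\Psi_{yv}^\top}{\Psi_{vv}},\qquad(\Psi_{y_sv})^2=b_s\,\frac{\psi''(\omega_s)}{w_s}\le b_s\Psi_{vv}.$$
By (4), $0\le b_s\le9\psi''(\omega_s)$ and $|e_s|\le\frac32\pi_s$. Hence
$$\|\nabla^2h\|_*\le\tfrac32+18\sum_s\psi''(\omega_s).$$
Hölder's inequality and $\sum_s\pi_s=1$ give
$$\sum_s\psi''(\omega_s)=\nu\sum_s\pi_s^{1-1/\nu}\le\nu(r+1)^{1/\nu}\le e\nu .$$
This completes part (a).

**Order of the coordinates.** By (4), the function $P+S/4$ is increasing. If $y_s\le M$, then (5) gives
$$v\ge-s-P(M)-S(M)/4 .$$
If $y_{s'}\ge-M$, then $q_{s'}\le-s'+P(M)$. Since $2P(M)+S(M)/4\le J(M)$, every such $s'\ge s+J(M)$ has $q_{s'}\le v$, and so $\pi_{s'}=0$. By (6), this proves the first claim of (c). If $s+J(M)\le r+1$, the same argument applies to $s'=r+1$, so $\sum_{i\le r}\pi_i=1$.

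**Lower bound on the gradient.** Consider $i\le r$ with $\pi_i>0$. Then $0<q_i-v\le w_i$, so
$$|v+i|\le|P(y_i)|+S(y_i)/4 .$$
If $y_i^2\le r$, then $S(y_i)\ge y_i^2/2$. Hence $|P(y_i)|\le|y_i|\sqrt{S(y_i)}\le\sqrt2\,S(y_i)$, and $|v+i|\le2S(y_i)$. If $y_i^2>r$, then $S(y_i)\ge r/2$. Combining the two cases,
$$\sum_{i\le r:\ \pi_i>0}\frac1{S(y_i)}\le\sum_{i=1}^r\Big(\frac2r+\min\Big\{1,\frac2{|v+i|}\Big\}\Big)\le C\log r .$$
When $\sum_{i\le r}\pi_i=1$, the Cauchy–Schwarz inequality and (6) give
$$1\le\Big(\sum_{i\le r}\pi_i^2S(y_i)\Big)\Big(\sum_{i\le r:\ \pi_i>0}\frac1{S(y_i)}\Big)\le C\,\|\nabla h(y)\|^2\log r .$$
This proves the second claim of (c). $\square$
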